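# When Does Length Generalization Certify Exact Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that reproduces an expert's execution traces on all short inputs may still fail on a long one. We ask how far an $n$-state controller must be tested before failure is ruled out, and call this length the expert's *horizon*. For the schoolbook addition experts of Papazov, D'Angelo, and Flammarion, the horizon is $2^{\Theta(n\log n)}$. For their schoolbook multiplication experts, it has no computable bound.

Our main theorem shows that a different teacher removes this obstruction. Every computable function is computed, with polynomial slowdown, by a grid agent whose traces reveal only two things to a finite automaton: a bounded prefix of the input and a modular checksum of the net change to the grid. No agent can hide the checksum. By determining which checksums multiplication produces, we obtain a polynomial-time multiplication teacher with a computable horizon. Every computable function has a teacher with a computable horizon if scratch work may stay on the grid, while some polynomial-time function has none that cleans up.

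## 1 Introduction

Since Moore (1956), it has been known that a bound on the number of states turns testing into proof. Two finite-state transducers that agree on all words as long as their combined state count agree everywhere. This argument fails for a transducer that controls an external memory, because the tester chooses only the initial memory contents, and the computation produces the later observations.

Papazov, D'Angelo, and Flammarion (2026), henceforth PDF, work in this setting. They train controllers on traces of arithmetic experts that move over a grid, and test them on operands with thousands of digits. They then prove each extracted controller correct by a separate argument. They also show that no algorithm computes a sufficient test length for an arbitrary *pair* of agents.

That impossibility proof builds an arbitrary Turing machine into both agents. In an experiment, however, the expert is fixed and simple. We therefore ask:

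> *For a fixed teacher, how far must a student be tested? Does the answer depend on the function being taught, or on how the teacher computes it?*

**Schoolbook Teachers.** The addition and multiplication experts of PDF both halt in quadratic time, yet they behave very differently. Addition can be certified by testing. Multiplication cannot, because its trace displays both factors and their product. From these, a finite-state student can check an entire Turing-machine computation and misbehave only when that computation halts.

**Discreet Teachers.** This obstruction might seem unavoidable, since every teacher must read the factors and write the product. We show that a teacher can do both without any finite automaton being able to follow. The teacher stores its data in distances, and mixes its real reads and writes with decoys.

**Main Contributions.**

1. **The Horizon of Addition.** For binary and decimal addition, the horizon is $2^{\Theta(n\log n)}$ and deciding exactness is PSPACE-complete (Theorem 3.1).
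2. **The Horizon of Multiplication.** For binary and decimal multiplication, exactness is undecidable and the horizon grows at a busy-beaver rate (Theorem 3.2).
3. **Discreet Teachers for All Computable Functions.** A teacher can hide everything from finite automata except a bounded input prefix and an unavoidable checksum (Theorem 4.2).
4. **Testable Multiplication.** In every radix, multiplication has a polynomial-time teacher for which exactness is decidable (Theorem 4.4). For general functions, the remaining obstruction comes from having to clean the grid (Theorem 4.5).

**Remark.** Our results concern worst-case finite-state controllers. They cover finite-precision recurrent networks, and PDF's emulation theorem turns each of our $n$-state counterexamples into an $n$-dimensional differentiable finite-state transducer. We make no claim about which controllers gradient descent finds.

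**Paper Organization.** Section 2 defines horizons. Section 3 treats the schoolbook experts, and Section 4 treats teacher design. Appendix A discusses related work, and Appendices B–E contain the longer proofs.

## 2 Preliminaries

### 2.1 Grid Agents and Traces

A *grid agent* is a finite-state controller on $\mathbb Z^2$. In each step it reads its current cell, writes a symbol, and either moves to a neighboring cell or stops. The input $z$ occupies row 0 from column 0, all other cells hold the blank $\lambda$, and the agent starts at the origin.

An *expert*, or *teacher*, is an agent $T$ together with a decidable set of valid inputs on which it halts. We write $|T|$ for its number of states and $T\{z\}$ for its *trace*, the word of symbols it reads on input $z$. The trace determines all of its actions.

A *controller* is another agent over the same alphabet. It *passes* $z$ if it performs the same actions as $T$ on $z$. It is *exact* if it passes every valid input.

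### 2.2 Horizons and Monitors

**Definition 2.1 (Horizon).** The horizon $H_T(n)$ is the least $L$ such that every controller with at most $n$ states that passes all valid inputs of length at most $L$ is exact. The expert is *testable* if $H_T$ has a computable upper bound.

Each $H_T(n)$ is finite, since there are finitely many such controllers. A *monitor* is a deterministic finite automaton (DFA) that reads traces. At the cost of a factor $|T|$ in size, a monitor can also know the expert's state and actions.

**Lemma 2.2 (Controllers and Monitors).**

1. From an $n$-state controller, one can construct a monitor with $n|T|+1$ states that accepts $T\{z\}$ exactly when the controller fails $z$.
2. From an $N$-state monitor, one can construct a controller with at most $N|T|$ states that fails $z$ exactly when the monitor accepts $T\{z\}$.
3. The following are equivalent: $T$ is testable; exactness is decidable; it is decidable whether a given monitor accepts the trace of some valid input.

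*Proof.* For (1), run both agents on the expert's trace and enter an accepting sink when their actions first differ. Their executions coincide until that step. For (2), run $T$ and the monitor together, and change the symbol written in the stopping step if the monitor accepts.

These constructions make the two decision problems in (3) equivalent. A computable bound decides exactness by testing. Conversely, a decision procedure lists the inexact $n$-state controllers, and searching for a shortest failure of each computes $H_T(n)$. ∎

For PDF's arithmetic experts, the stopping step rewrites a result digit or the blank just left of the result. The controller in (2) can therefore leave a wrong number on the grid whenever it fails.

## 3 Horizons of the Schoolbook Experts

### 3.1 Addition

PDF construct spurious adders that spend one extra state for each digit by which they postpone failure. Much longer postponement is possible.

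**Theorem 3.1 (Addition Horizon).** For $T\in\{\texttt{add2},\texttt{add10}\}$,
$$H_T(n)=2^{\Theta(n\log n)},$$
and deciding whether a given controller is exact is PSPACE-complete.

The expert rereads every prefix of its second operand. A controller with $O(h)$ states can use these passes to check that the operand describes a walk through all permutations of $h$ points. Appendix B proves this and the matching upper bound.

In particular, one algorithm decides the exactness of every extracted addition controller, with no need for a new invariant in each case.

### 3.2 Multiplication

**Theorem 3.2 (Multiplication Horizon).** Let $T\in\{\texttt{mult2},\texttt{mult10}\}$. From an $s$-state binary Turing machine, one can construct a controller with $s^{O(1)}$ states that is exact if and only if the machine never halts on the blank tape. If the machine halts after $\tau$ steps, the controller passes all inputs shorter than $\tau$.

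Consequently, exactness is $\Pi^0_1$-complete, and $H_T(s^{O(1)})$ is at least the $s$-state busy-beaver time.

Appendix C gives the proof. The exact controllers are not recursively enumerable, so no sound system of mechanically checkable certificates covers all of them. For instance, one can write down a controller that is exact if and only if ZFC is consistent.

## 4 Testable Teachers

Let $\Gamma$ be a finite alphabet containing $\lambda$, and let $f:(\Gamma\setminus\{\lambda\})^+\to\Gamma^*$ be total and computable. An agent *computes* $f$ if it halts with $f(z)$ in row 0 from column 0 and with every other cell blank. It may use additional symbols while working.

### 4.1 What Every Teacher Reveals

For a word $w$ placed from column 0, a nonblank symbol $s$, and $r\in\mathbb Z/p$, let $c_p(w)(s,r)$ count, modulo $p$, the occurrences of $s$ in columns congruent to $r$. The *checksum* of an input is
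$$\Delta_p(z)=c_p(f(z))-c_p(z).$$

**Proposition 4.1 (Unavoidable Leakage).** For every agent computing $f$ and every $p$, some monitor computes $\Delta_p(z)$ from the trace. The monitor can be constructed from $p$.

*Proof.* The monitor tracks the head's column modulo $p$. At each step, in that residue class, it subtracts one from the count of the symbol read and adds one to the count of the symbol written. The changes telescope. ∎

### 4.2 Hiding Everything Else

**Theorem 4.2 (Discreet Teachers).** Suppose a Turing machine computes $f(z)$ in $\tau(z)$ steps. There are a grid agent $T_f$ that computes $f$ in $(|z|+\tau(z))^{O(1)}$ steps and a computable function $p(N)$, whose values are factorials, with the following property.

Put $p=p(N)$. If $z$ and $z'$ have length at least $p$, share their first $p$ symbols, and satisfy $\Delta_p(z)=\Delta_p(z')$, then every $N$-state monitor ends in the same state on $T_f\{z\}$ and $T_f\{z'\}$.

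A single deterministic agent works against all monitors. By Proposition 4.1, its leakage is minimal apart from the prefix. Appendix D gives the construction.

**Corollary 4.3 (Checksum Criterion).** Suppose one can decide, given $p$, a word $u$ of length $p$, and a checksum $\Delta$, whether some valid input with prefix $u$ has $\Delta_p(z)=\Delta$. Then $T_f$ is testable. Conversely, if any agent computing $f$ is testable, the same question without the prefix condition is decidable.

*Proof.* Given an $N$-state monitor, put $p=p(N)$ and find one valid input for each attained pair $(u,\Delta)$. By Theorem 4.2, it suffices to run the monitor on the traces of these inputs and of the valid inputs shorter than $p$. The converse follows from Proposition 4.1. Both directions use Lemma 2.2(3). ∎

### 4.3 Consequences

Checksums determine the factors and their product modulo certain integers, so they must pass a generalized casting-out-nines test. Appendix E shows that for long factors they obey no other law. This makes the criterion decidable.

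**Theorem 4.4 (Testable Multiplication).** In every radix, there is a testable polynomial-time grid agent that, on input $a\times b$, halts with only the $(|a|+|b|)$-digit product on the grid.

For arbitrary functions, the answer depends on whether the grid must be cleaned.

**Theorem 4.5 (The Cost of Cleaning Up).** Let every nonempty input word be valid.

1. Every computable $f$ has a testable teacher, with polynomial slowdown, that leaves $f(z)$ in row 0 followed by blanks and scratch work.
2. There is a polynomial-time function that no testable agent computes with an otherwise blank final grid.

## 5 Conclusion

Whether length generalization can certify exact learning depends on the teacher. Two polynomial-time teachers can demonstrate the same multiplication, while exactness is decidable for the students of one and undecidable for the students of the other.

The discreet teacher is an existence result. Its running time has large degree, and its modulus $p(N)$ is an iterated factorial. We leave open whether multiplication has a teacher with a singly exponential horizon, and whether Theorem 4.2 holds on a one-dimensional tape.

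## Organization of the Appendix

- **Appendix A** discusses related work and credits borrowed ideas.
- **Appendix B** proves Theorem 3.1.
- **Appendix C** proves Theorem 3.2.
- **Appendix D** proves Theorem 4.2.
- **Appendix E** proves Theorems 4.4 and 4.5.

## A Related Work

**Test Lengths.** Classical conformance testing assumes that every input word can be presented (Moore, 1956; Chow, 1978). Chen et al. (2025) show that a hypothesis class has a computable length-generalization bound exactly when its equivalence problem is decidable. Lemma 2.2(3) is the fixed-expert form of that argument. Yang et al. (2026) study such bounds for transformers, and Back de Luca and Fountoulakis (2026) study how many examples certification requires.

**Learning from Traces.** The closest results are PDF's undecidability lemma and the lower bounds on characteristic sets of Papazov and Flammarion (2025). Both range over a family of experts. We fix the expert, and then ask how to choose it.

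**Automata on Restricted Inputs.** Deciding whether a given DFA accepts a word of a fixed language is a regular realizability problem (Vyalyi, 2011). Our upper bound for addition follows the monoid method by which polyregular functions preserve regularity under preimages (Bojańczyk, 2018). The lower bound uses Langdon's (1967) enumeration of permutations by rotations. Theorem 3.2 adapts the reduction of Endrullis et al. (2017), in which an automaton reads a word alongside a shifted copy. In our version, multiplication supplies the shift.

**Oblivious Computation.** Oblivious Turing machines and RAMs hide access patterns (Pippenger and Fischer, 1979; Goldreich and Ostrovsky, 1996). Our observer also sees every symbol, and our teacher uses neither randomness nor encryption. The branch-free simulation in Appendix D follows an idea of Dolan (2013). That automata cannot distinguish large factorial gaps is used by Elgot and Rabin (1966). Our decoy sequences are variants of Zimin words. We know of no earlier form of Theorem 4.2.

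## B The Horizon of Addition

Let $R\in\{2,10\}$ be the radix, and write $\boxplus$ for the grid symbol "+". Index digits from the least significant end, and let $b$ have $m$ digits. Write $b_{\ge k}=b_{m-1}\cdots b_k$ and $b_{<k}$ for the remaining digits, and likewise for other numbers.

### B.1 The Trace

In round $k<m$, the expert scans to the end of $b$, erases $b_k$, and adds it to column $k$ of an accumulator that starts as $a$. Round $m$ cleans up. We use the following notation.

- $s_k$ is digit $k$ of the sum, and $\kappa_k$ is the ordinary carry into column $k$.
- $a_k=\lambda$ beyond the end of $a$, and a blank has numerical value zero.
- $\bar e_k=(a_k+\kappa_k)\bmod R$. We put $e_k=\lambda$ if $a_k=\lambda$ and $\kappa_k=0$, and $e_k=\bar e_k$ otherwise.
- $\gamma_k$ is the shortest word $a_ka_{k+1}\cdots$ that ends in a symbol other than $R-1$.

The transition tables and round invariant of PDF give the trace $(a\boxplus a_0\lambda)\,W_0\cdots W_m$, where
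$$W_k=e_k\,s_{<k}\boxplus b_{\ge k}\,\lambda\,b_k\,\lambda^{m+1}\boxplus\bar e_k\,X_k\boxplus\lambda\qquad(k<m),$$
$$W_m=e_m\,s_{<m}\boxplus\lambda\boxplus\lambda^{m+1}\boxplus\bar e_m.$$
Here $X_k=\gamma_{k+1}\lambda^{|\gamma_{k+1}|}$ if $\bar e_k+b_k\ge R$, and $X_k$ is empty otherwise. The carry chain reads original digits of $a$, because at most one carry ever crosses from column $k$ to column $k+1$.

### B.2 Upper Bound

Fix an $N$-state monitor. Each word induces one of at most $N^N$ maps on its states. Present the input as a sequence of columns $(a_k,b_k)$, padded with blanks and ending in $(\lambda,\lambda)$.

Label the boundary just before column $k$ with $\kappa_k$, with flags recording which operands have started or ended, and with the maps induced by eight words:

- $a_{\ge k}$, $b_{\ge k}$, $\lambda^{|b_{\ge k}|}$, $\gamma_k$, and $\lambda^{|\gamma_k|}$;
- $s_{<k}$, $\lambda^{|b_{<k}|}$, and the trace before round $k$ (the whole trace if $k>m$).

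The first five maps at boundary $k$ are determined by column $k$ and their values at boundary $k+1$. They have fixed values at the last boundary.

By Section B.1, column $k$, the label at boundary $k$, and the first five maps at boundary $k+1$ determine the map of $W_k$. They therefore determine the remaining entries at boundary $k+1$. At boundary 0, those entries are determined by $a_0$ and the map of $a$.

Thus each input has exactly one labeling that obeys these local rules. A nondeterministic automaton with $O(N^{8N})$ states guesses the labeling and accepts exactly when the monitor accepts the trace. If it accepts anything, it accepts a word with $O(N^{8N})$ columns. Lemma 2.2(1) gives $H_T(n)\le 2^{O(n\log n)}$.

Labels have polynomial size and the local rules are checkable in polynomial time. By Savitch's theorem, exactness is in PSPACE.

### B.3 Lower Bound

In round $k$, a monitor sees $b_{\ge k}$ and then sees $b_k$ again. It can therefore consume $b$ from right to left. Before consuming each digit, it can either keep its state or feed the unconsumed prefix to a DFA.

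**Scripts.** Fix $h\ge2$. Let four letters act on $\mathbb Z/h$. The letter $u$ swaps 0 and 1 and then subtracts 1. The letter $v$ adds 1. The separators $\#$ and $!$ act trivially.

The *record* $u^\ell v^\ell$ of level $\ell\in\{1,\dots,h-1\}$ maps $0$ to $\ell$, maps $x$ to $x-1$ for $1\le x\le\ell$, and fixes all other points. It is a cycle on $\{0,\dots,\ell\}$.

A *script* is a sequence of records, each followed by a separator. It is *legal* if:

1. The first record, and every record after $\#$, has level $h-1$.
2. After a level-$\ell$ record followed by $!$, the next record has level $\ell-1$. The script ends exactly when this would give level 0.
3. Whenever $!$ follows a level-$\ell$ record, the script up to that point fixes $\ell$.

**Lemma B.1.** Legal scripts exist, and each contains at least $h!$ records of level $h-1$.

*Proof.* For $h=2$, legality means a positive even number of records. Let $h>2$. The top-level records form runs, each closed by $!$. Lower records fix $h-1$, so condition 3 forces the length of every run to be a positive multiple of $h$. Each run then acts as the identity.

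Deleting the runs leaves a legal script for $h-1$. By induction it has at least $(h-1)!$ records of level $h-2$, and each was preceded by its own run. This proves the bound. Conversely, inserting a run of length $h$ before each top-level record of a legal script for $h-1$ gives a legal script for $h$. ∎

**Checking Legality.** Encode each letter by two bits and append one padding bit to obtain $b$. The monitor proceeds as follows.

- In round 0, it checks the encoding and the form of each record.
- In round 1, it checks conditions 1 and 2 by comparing each run of $v$'s with the next run of $u$'s.
- It then checks condition 3 while consuming the script from right to left. On consuming $!$, it knows $\ell$ from the number of $u$'s just consumed. In the next round it applies the remaining prefix to $\ell$, obtaining a point $x$. It verifies $x=\ell$ by counting down while consuming $v^\ell$.

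At any time the monitor stores one number at most $h$ and $O(1)$ bits. Lemma 2.2(2) gives an inexact controller with $O(h)$ states that passes every input of length at most $h!$. Hence $H_T(n)\ge2^{\Omega(n\log n)}$.

**Hardness.** Deciding whether binary DFAs $D_1,\dots,D_r$ accept a common word is PSPACE-complete (Kozen, 1977). Let $b$ encode a word, an end marker, and padding. In round $i-1$, the monitor runs $D_i$ on the word before the first marker, rejecting if it sees no marker. It accepts if all $r$ runs accept. This monitor has size $O(\sum_i|D_i|)$ and accepts some trace exactly when the intersection is nonempty. Lemma 2.2(2) completes the proof of Theorem 3.1. ∎

## C The Horizon of Multiplication

Let $R\in\{2,10\}$ be the radix. We use two facts from PDF's transition tables.

- The expert first scans $a\times b$ from left to right.
- If $|b|\ge2$, the nonblank symbols written after its last visit to the alignment state are the digits of the product, least significant first. That state is 28 for $\texttt{mult2}$ and 104 for $\texttt{mult10}$.

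A monitor can therefore impose regular conditions on $a$, on $b$, and on the product. For the product, it restarts a DFA at every visit to the alignment state.

Convert the given machine to a one-way-tape machine with $O(s)$ states that takes at least as many steps. Write its configurations over cell symbols that include the head state, and let $F$ be the usual three-cell update rule. Add a separator $\diamond$, which $F$ preserves. A head that steps onto $\diamond$ disappears.

Call $x_0\cdots x_{L-1}$ a *halting tableau of width* $w\ge2$ if:

- $x_0\cdots x_w=\diamond\,(q_0,\lambda)\,\lambda^{w-2}\diamond$;
- $x_i=F(x_{i-w-1},x_{i-w},x_{i-w+1})$ for $w<i<L$;
- some $x_i$ carries the halting state.

Such a tableau exists exactly when the machine halts, and then $L$ exceeds the halting time.

Encode the cell symbols by distinct nonzero strings of $k$ digits from $\{0,1\}$, where $k=O(\log s)$. The monitor requires the operands to have the forms
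$$A=\sum_{i<L}\operatorname{code}(x_i)R^{2ki},\qquad B=1+R^{2kw+k}$$
for some $L$, $w$, and symbols $x_i$. Both conditions are regular.

The product $AB$ involves no carries. Its $i$-th block of $2k$ digits encodes the pair $(x_i,x_{i-w})$, with zeros for indices outside $[0,L)$. The second entry first becomes nonzero at $i=w$. A DFA that remembers a constant number of blocks can therefore check all three tableau conditions on the product alone.

This monitor has $s^{O(1)}$ states and accepts exactly the traces that encode halting tableaux. Lemma 2.2(2) gives the controller. Exactness lies in $\Pi^0_1$ because passing a single input is decidable. ∎

## D Constructing the Discreet Teacher

The construction has three layers. The grid agent runs a register machine whose values are distances. The register machine simulates a hidden Turing machine. The hidden machine decides which input and output cells to visit.

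The construction does not depend on the monitor. For the analysis, fix an $N$-state monitor and put $P=N!$. The *class* of a word is the map it induces on the monitor's states, and $\approx$ denotes equality of classes. We use two facts.

- **(F1)** If $i,i'\ge N$ and $i\equiv i'\pmod P$, then $u^i\approx u^{i'}$ for every word $u$.
- **(F2)** If $w_{i+q}\approx w_i$ for all $i$, then for $\ell\ge qP$ the class of $w_0\cdots w_{\ell-1}$ depends only on $\ell\bmod qP$.

The first holds because every orbit of a map on $N$ points enters a cycle of length at most $N$ within $N$ steps. The second follows by applying the first to $w_0\cdots w_{q-1}$.

### D.1 A Register Machine on the Grid

The machine has a finite program, finitely many registers, an addressable memory, a size parameter $S$, and an optional cursor above the data row. The data row is the row holding the input. The instructions are:

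- copy, add, or subtract register values into an empty register, or clear a register;
- store a value at an unused address, or load a value and free its address, with addresses and values held in registers;
- test two registers for equality and branch;
- GROW: increase $S$ by one;
- AIM: place the cursor at the column given by a register;
- STEP: move the cursor one column left;
- ACCESS$_w$: read the data cell below the cursor, write $w$ or keep the old symbol, remove the cursor, and branch on the symbol read.

An instruction runs *at scale* $K\ge10$ if, before and after it, all register values, addresses, and stored values are multiples of $K$ in $[K,S/2]$. Its *outcome* is the test result or the data symbol read, if any.

**Lemma D.1 (Hidden Values).** A grid agent can execute any such program whose instructions each run at some scale. Each instruction takes $O(S+|c|)$ steps, where $c$ is the cursor column. If $P\mid K$ and $K\ge N+10$, the class of the trace of an instruction at scale $K$ depends only on the instruction, its outcome, $S\bmod P$, and $c\bmod P$.

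*Proof.* Shift heights so that the data row has height $-2$ and the cursor has height $-1$. Draw the boundary of $[0,S]^2$ with wall symbols and marked corners. Represent value $x$ in register $i$ by a pebble at $(-i,x+1)$. Represent value $v$ at address $a$ by a pebble at $(a+1,v+3)$.

Each instruction starts and ends at $(0,0)$, to which the agent returns along the walls. It uses four routines.

- *Fetch $x$.* Climb the register's column to its pebble, step down, and step right to $(0,x)$.
- *Put.* From $(0,x)$, step left to the target register's column, step up, write a pebble, and retrace.
- *Foot of $x$.* Fetch $x$, then alternate right and down until reaching the floor at $(x,0)$.
- *Meet at $(x,y)$.* From the foot of $x$, draw a vertical line to the ceiling and return. Fetch $y$ and move right to the line. At the end of the instruction, erase the line by the route used to draw it.

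Copying and clearing use Fetch and Put. The other instructions work as follows.

- *Add or subtract.* From $(x,y)$, alternate left and up, or left and down, until reaching the wall. One more vertical step gives height $y+x$ or $y-x$. Then Put.
- *Store.* From $(x,y)$, step right once and up three times, write a pebble, retrace, and move left to the wall.
- *Load.* From the foot of the address, step right and climb to the pebble. Erase it, step down three times, move left to the wall, and Put.
- *Test.* Fetch one value $x$ and inspect height $x+1$ in the other register's column.
- *GROW.* Walk along the right wall and the ceiling, moving each outward by one cell.
- *AIM.* Write the cursor just below the foot of the value.
- *STEP or ACCESS.* Walk to $(S,0)$, write a stopper below it, and move left to the cursor. Perform the operation, return to the stopper, and erase it.

No route meets an unintended pebble. Register columns are crossed only at heights divisible by $K$. Modulo $K$, a memory pebble has column 1, height 3, coordinate sum 4, and height minus column 2. Inside the frame, horizontal routes have height 0 and drawn lines have column 0 modulo $K$. Diagonal routes have coordinate sum in $\{-1,0,1\}$, or height minus column in $\{0,1\}$. The column used by a store is empty, and the column used by a load contains only its target.

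Each instruction's trace therefore has the form $u_0v_1^{\ell_1}u_1\cdots v_k^{\ell_k}u_k$, where the words depend only on the instruction and its outcome. Up to a fixed offset of at most 10, each exponent is a positive multiple of $K$, or is $S$, $S-x$, or $S-c$ for a register value $x$. All exponents are at least $N$, and (F1) applies. ∎

### D.2 A Hidden Turing Machine

Let $\mathcal H$ be a one-tape Turing machine started on $1^K$, with tape cells numbered from 1. It has *request states* for AIM, STEP, ACCESS$_w$, NEXT, and DONE, and idles in such a state until served. Section D.3 specifies $\mathcal H$. It will request NEXT or DONE within $K^d$ working steps, for a constant $d\ge3$.

Encode the states, symbols, and moves of $\mathcal H$ by positive multiples of $K$. Store tape cell $i$ at address $iK$. An AIM request uses the address under the head.

**Branch-Free Steps.** A fixed finite function can be applied without tests. Store its table just beyond the tape, load the entry indexed by the argument, put that entry back, and free the table.

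One step of $\mathcal H$ is then a fixed instruction sequence. Load the scanned symbol, form a table index by additions, and look up the new state, symbol, and move. Store the symbol. Finally, add $K$, $2K$, or $3K$ to the head address, according to the move value, and subtract $2K$.

**Stages.** The program runs stages $j=j_*,j_*+1,\dots$ at scale $K=K_j=j!$. At the start of a stage, the memory is empty, $S\ge2K^2$, and registers hold $K$, $K^2$, and $(j+1)K$. Counting in units of $K$ gives loops of $K$ or $j+1$ iterations, and nesting gives fixed powers of $K$. Stage $j$ does the following.

1. Execute GROW $K^{d+2}$ times.
2. Store the tape $1^K\lambda^{K^d}$ and initialize $\mathcal H$.
3. Repeat *rounds* until NEXT or DONE is requested. A round simulates exactly $K^d$ steps, identifies the request by a lookup and equality tests, serves it, and looks up the continuation state.
4. Free the tape.
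5. On DONE, clear the registers, erase the frame, and stop at its corner. On NEXT, compute $K_{j+1}$, $K_{j+1}^2$, and $(j+2)K_{j+1}$ using loops of $j+1$ additions.

Choose the constant $j_*$ large enough that $K\ge10$, that all values fit below $S/2$, and that $K^2>5|\Gamma|K$. The first frame and registers are hard-wired.

**Accesses.** To visit column $r-iK$, where $0\le r<K$ and $0\le i<K^2$, the machine $\mathcal H$ requests AIM from tape cell $K^2-i$. It then requests STEP $K^3-r$ times, followed by ACCESS$_w$. We call this sequence an *access at residue $r$*.

Put $Q=P^2$ and $j_0=j_*+P^3+10$. For $j\ge j_0$, we have $QP\mid K_j$. Call a class *constant* if it depends neither on the input nor on $j\ge j_0$.

**Lemma D.2 (Hidden Addresses).** In stages $j\ge j_0$, the class of an access depends only on $w$, the symbol read, and $r\bmod Q$. The part of the stage before the first access has constant class. The part after the last access has constant class on DONE, and a class depending only on $j\bmod P$ on NEXT.

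*Proof.* By Lemma D.1, successive iterations of the innermost GROW loop have classes of period $P$. That loop restores $S\bmod P$, so this residue is the same at the start of all stages $j\ge j_0$ and throughout their steps 2–5. By (F2), the innermost GROW loop has constant class.

In every other counting loop, all iterations except the last have the same class. By (F1), loops of length $K$ introduce no dependence on $j$, and loops of length $j+1$ introduce dependence only on $j\bmod P$. In particular, the class of a round depends only on its request, its outcome, and the cursor column modulo $P$.

After AIM and $\ell$ STEPs, the cursor column is congruent to $-\ell$ modulo $P$. By (F2), the product of the $K^3-r$ STEP rounds depends only on $r\bmod Q$. The ACCESS round adds dependence only on $w$ and the symbol read. ∎

### D.3 Reading and Writing with Decoys

Call columns $0,\dots,K-1$ *real*. Call the columns $r-iK$ with $1\le i<K^2$ the *scratch cells* of residue $r$. They lie left of the input and start blank.

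The hidden machine uses three kinds of access: *look* at a cell, *create* a symbol in a blank cell, and *delete* a symbol. By Lemma D.2, the class of an access does not reveal whether its cell is real.

A *sweep* performs a routine for $r=0,\dots,K-1$ in order. If the routine's class depends only on $r\bmod Q$, the sweep has constant class by (F2).

**Reading.** Let $\Gamma=\{s_1,\dots,s_g\}$. Define $e_0$ to be the empty word and
$$e_l=(e_{l-1}s_l)^K e_{l-1}\qquad(1\le l\le g).$$
Every stage begins with a sweep of the following routine.

1. Create one scratch copy of each nonblank symbol. A blank scratch cell serves as the copy of $\lambda$.
2. Look at these copies in the order spelled by $e_g$.
3. Look at the real cell, finding some $s_l$.
4. Look at the copies in the order spelled by $(e_{l-1}s_l)^{K-1}e_{l-1}$.
5. Delete the copies.

The word $e_l$ is a suffix of $e_g$, say $e_g=ye_l$. Steps 2–4 therefore spell
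$$y\,(e_{l-1}s_l)^{2K}e_{l-1}.$$
Replace each letter by the class of the corresponding look. By (F1), the exponent $2K$ can be replaced by $K$, which gives the class of $e_g$ for every $l$. Each exponent $K$ in $e_g$ can in turn be replaced by $P$. Thus **the reading sweep has constant class**, although $\mathcal H$ learns the first $K$ cells.

**Deciding When to Finish.** After reading, $\mathcal H$ requests NEXT unless all of the following hold:

- $j$ is divisible by the largest factorial not exceeding $j$;
- real cell $K-1$ is blank, so all of $z$ is known;
- the machine for $f$ halts on $z$ within $K$ steps, and $|f(z)|\le K$.

If they hold, $\mathcal H$ writes the output as described next and requests DONE.

**Writing.** For each nonblank symbol $s$, define
$$\delta_s(r)=[z\text{ has }s\text{ in column }r]-[f(z)\text{ has }s\text{ in column }r].$$
For $1\le i\le j$ and $0\le r<K_i$, let
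$$\delta_{s,i}(r)=\Big(\sum_{r'\equiv r\ (\mathrm{mod}\ K_i)}\delta_s(r')\Big)\bmod K_i,$$
and let $\delta_{s,i}$ vanish elsewhere. Put $\delta_{s,j+1}=\delta_s$. Then $\delta_{s,1}=0$, and $\Delta_{K_i}(z)$ determines $\delta_{s,i}$ for $i\le j$.

Let $\beta_i$ equal $2K_i$ on $[0,\min(K_{i+1},K))$ and zero elsewhere. Set
$$\mu_{s,i}=\beta_i+\delta_{s,i+1}-\delta_{s,i}\qquad(1\le i\le j).$$
This function is at least $K_i$ on the support of $\beta_i$ and vanishes outside it. Over each residue class modulo $K_i$, the sums of $\delta_{s,i+1}$ and $\delta_{s,i}$ are congruent modulo $K_i$. Hence both $\beta_i$ and $\mu_{s,i}$ sum to a positive multiple of $K_i$ over each such class. Moreover,
$$\sum_{i=1}^j\mu_{s,i}=\sum_{i=1}^j\beta_i+\delta_s.\tag{1}$$

A *level-$i$ block with multiplicities $\mu$* runs through $\rho=0,\dots,K_i-1$. For each $r\equiv\rho\pmod{K_i}$ in increasing order, it performs a given operation on $\mu(r)$ scratch cells of residue $r$. Writing has three phases.

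1. For each $s$ and then each $i=1,\dots,j$, perform a level-$i$ block of creations of $s$ with multiplicities $\beta_i$.
2. Perform a sweep. At residue $r$, delete one copy of every nonblank symbol, using the real cell for the symbol it holds and scratch cells for the others. Then create one copy of every nonblank symbol, using the real cell for the required output symbol and scratch cells for the others.
3. For each $s$ and then each $i=1,\dots,j$, perform a level-$i$ block of deletions of $s$ with multiplicities $\mu_{s,i}$.

After phase 2, the real cells hold $f(z)$. The scratch cells of residue $r$ hold $\sum_i\beta_i(r)+\delta_s(r)$ copies of $s$, and by (1) phase 3 removes exactly these. At most $4K+1$ copies of each symbol are ever needed at a residue, so there is enough room. All the work of $\mathcal H$ is polynomial in $K$, which fixes $d$.

**Lemma D.3 (Hidden Output).** For $j\ge j_0$, the class of the writing procedure depends only on $\Delta_{K_{j_0}}(z)$.

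*Proof.* Phase 2 is a sweep of constant class. In a block of level $i<j_0$, the sequence of residues is determined by $\Delta_{K_{j_0}}(z)$ and does not depend on $j$.

Consider a block of level $i\ge j_0$, and let $O(r)$ be the class of its operation at residue $r$. Since $Q\mid K_i$, all operations for a given $\rho$ have class $O(\rho)$. Their number is a positive multiple of $K_i$, and hence of $P$. The block therefore has class
$$\prod_{\rho<K_i}O(\rho)^P=Y^{K_i/Q}=Y^P,\qquad\text{where }Y=\prod_{\rho<Q}O(\rho)^P.$$
By (F1), $Y^P$ is idempotent. So for each symbol and phase, the levels $j_0,\dots,j$ together contribute the constant class $Y^P$. ∎

### D.4 Proof of Theorem 4.2

**Correctness and Time.** A stage ending in NEXT leaves the data row unchanged. The final stage leaves only $f(z)$ on the grid.

Let $j'\ge j_*$ be least with $K_{j'}>|z|+\tau(z)+|f(z)|$. Rounding $j'$ up to a multiple of the largest factorial not exceeding it gives an index that satisfies all three finishing conditions. Hence the final stage $J$ satisfies $J\le2j'$. Since $(2j')!\le4^{j'}(j'!)^2$, the scale $K_J$ is polynomial in $|z|+\tau(z)$. Each stage takes time polynomial in its scale.

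**Leakage.** Put $p=(j_0!)!$ and suppose $|z|\ge p$. Then $J>j_0!$, so the first finishing condition gives $j_0!\mid J$. In particular, $Q\mid J$ and $J-j_0\ge Q$. Split the trace into three parts.

- The setup and the stages $j<j_0$ depend only on the first $p$ input symbols.
- Each stage $j_0\le j<J$ has a class depending only on $j\bmod P$, by Lemma D.2 and the constant class of the reading sweep. By (F2), their product depends only on $(J-j_0)\bmod Q$, which is fixed.
- By Lemmas D.2 and D.3, the class of stage $J$ depends only on $\Delta_{K_{j_0}}(z)$. This is determined by $\Delta_p(z)$, since $K_{j_0}\mid p$.

The prefix and the checksum therefore determine the class of the whole trace. ∎

## E Checksums and Testability

### E.1 The Checksums of Multiplication

Fix a radix $R$ and a modulus $p$, and let $\Lambda=\mathbb Z[t]/(p,\,t^p-1)$. For an integer $X\ge0$ with digits $X_i$, define its *profile*
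$$\pi(X)=\Big(\sum_{i:\,X_i=d}t^i\Big)_{1\le d<R}\in\Lambda^{R-1}.$$

Let $A$ and $B$ be the values of $a$ and $b$. The checksum $\Delta_p(a\times b)$ can be computed from $\pi(A)$, $\pi(B)$, $\pi(AB)$, and the residues of $|a|$ and $|b|$ modulo $p^2$. The length residues convert digit positions into columns, and also determine the counts of zeros from the counts of the other digits.

Put $G=\gcd(p,R^p-1)$ and define the additive map
$$\operatorname{val}:\Lambda^{R-1}\to\mathbb Z/G,\qquad\operatorname{val}(\alpha)=\sum_d d\,\alpha_d(R).$$
It satisfies $\operatorname{val}(\pi(X))=X\bmod G$.

**Lemma E.1 (Completeness of Casting Out Nines).** Fix a digit prefix for $a$, residues for $|a|$ and $|b|$ modulo $p^2$, and profiles $\alpha,\beta,\gamma$. There are operands meeting these conditions with
$$\pi(A)=\alpha,\qquad\pi(B)=\beta,\qquad\pi(AB)=\gamma$$
if and only if $\operatorname{val}(\gamma)=\operatorname{val}(\alpha)\operatorname{val}(\beta)$.

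*Proof.* Necessity is multiplication modulo $G$.

For sufficiency, first choose long operands with the required prefix and length residues. Set their free digits so that their profiles are $\alpha$ and $\beta$. Then $\gamma-\pi(AB)\in\ker(\operatorname{val})$.

This kernel is generated additively by the elements
$$\eta_{r,d}=t^r\big(\pi(d)-d\,\pi(1)\big),\qquad0\le r<p,\quad2\le d\le R.$$
Indeed, the relations with $d<R$ reduce all coordinates to the first, and those with $d=R$ impose $t=R$. The quotient is $\mathbb Z[t]/(p,t^p-1,t-R)=\mathbb Z/G$. Since the kernel is finite, it suffices to show how to add one $\eta_{r,d}$ to $\pi(AB)$ while preserving all other data.

Take $E=\{2,4,\dots,2^d\}$ and $E'=2^d-E$. The number $2^d$ has $d$ representations as a sum from $E+E'$. Every other sum has one, because nonzero differences of powers of two are distinct. Enlarge the sets one element at a time, each new element exceeding all existing sums, until both sizes are divisible by $p$. This creates no new coincidences.

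For a multiple $D$ of $p$ exceeding both operand lengths, put
$$U=R^r\sum_{e\in E}R^{De},\qquad V=\sum_{e\in E'}R^{De}.$$
Each of $U$, $V$, $UB$, and $AV$ consists of disjoint copies of one number, at offsets congruent modulo $p$, and the number of copies is divisible by $p$. All four profiles therefore vanish. On the other hand,
$$\pi(UV)=t^r\big((|E||E'|-d)\,\pi(1)+\pi(d)\big)=\eta_{r,d}.$$

Choose multiples $x,y$ of $p^2$ with $UV,\,UB,\,U<R^x$ and $AVR^x,\,V<R^y$. Append $x$ digits to $a$ and $y$ digits to $b$ so that their values become
$$A'=AR^x+U,\qquad B'=BR^y+V.$$
The prefix, length residues, and operand profiles are unchanged. The four terms of
$$A'B'=AB\,R^{x+y}+UB\,R^y+AV\,R^x+UV$$
occupy disjoint digit ranges. Hence $\pi(A'B')=\pi(AB)+\eta_{r,d}$. ∎

*Proof of Theorem 4.4.* Let $f$ map $a\times b$ to the padded product and leave invalid inputs unchanged. We verify the hypothesis of Corollary 4.3 for a prefix $u$.

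If $u$ contains only digits, Lemma E.1 lists the attainable checksums. If $u$ contains $\times$ and extends to a valid input, then $a$ is fixed. A finite transducer multiplies by this constant, reading from the least significant digit. The words $b$ with a prescribed prefix and checksum therefore form an effectively regular language, whose emptiness is decidable. ∎

### E.2 Proof of Theorem 4.5

For (1), let $q$ be the least factorial exceeding both $|z|$ and $|f(z)|$. Define $f'(z)$ to consist of $q$ copies of $f(z)$ followed by one copy of $z$, each padded with blanks to length $q$. This costs polynomial time.

If $p$ is a factorial and $|z|\ge p$, then $p\mid q$. The checksum for $f'$ is then
$$q\,c_p(f(z))+c_p(z)-c_p(z)=0.$$
By Theorem 4.2, an $N$-state monitor cannot distinguish the trace of a long input from the trace of its prefix of length $p(N)$. Lemma 2.2(1) gives $H_{T_{f'}}(n)\le p(n|T_{f'}|+1)$.

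For (2), let $p_e$ be the $e$-th prime. Define $f(z)=z1^{p_e}$ if $z=1^e0^m$ and the $e$-th Turing machine halts on the blank tape within $m$ steps. Otherwise, define $f(z)=z1$. This function is computable in polynomial time.

Some input changes the number of ones by a multiple of $p_e$ exactly when machine $e$ halts. For any agent computing $f$, Proposition 4.1 gives a monitor that detects this event. By Lemma 2.2(3), no such agent is testable. ∎
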